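# Approximate discriminant space for non-Gaussian noise and randomly oriented class centres

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that an observation $X\in\mathbf R^d$ has to be assigned to one of $q$ classes and that $d$ is large. A common first step is to replace $X$ by its projection onto a linear subspace. The smallest subspace which leaves the posterior probabilities unchanged is the *discriminant space* (DS) of Rudzkis and Radavičius (1997, 1999). For Gaussian classes with a common covariance matrix it has dimension less than $q$, and Fisher's linear rule is optimal. Radavičius (2001) found that elliptical classes with a common generator have a non-trivial DS only if they are Gaussian. A regression counterpart is due to Bura and Forzani (2015), and other characterizations of normality by linear sufficiency to Kelker and Matthes (1970) and Eberl (1983).

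These theorems concern exact sufficiency. They do not say how much a projection can retain when some loss is tolerated. One may keep many more dimensions than there are classes, choose them with full knowledge of the model, and apply an arbitrary nonlinear classifier afterwards. Projection pursuit, principal components and neural networks with a narrow first layer all have this form.

In this paper the question is answered for classes which are shifts of one standardized noise vector $\xi$. The centres lie in a uniformly random subspace $L$ of fixed dimension. The noise is assumed to satisfy a Poincaré inequality and to have a log-density with bounded Hessian, both with constants independent of $d$. No independence, symmetry or log-concavity is required. The results are as follows.

* With high probability, the projection of $\xi$ onto $L$ is almost Gaussian and almost independent of *every* projection of dimension $o(d)$ orthogonal to $L$. Hence no classifier based on $o(d)$ linear features is asymptotically better than Fisher's rule (Theorem 2 and Proposition 1). The range $o(d)$ cannot be enlarged.
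* If the noise is also strongly log-concave, the best $n$-dimensional projection gains on average at most $O((n/d)\log(ed/n))$ in Fisher information over Fisher's direction. This order is sharp (Theorem 1 and Remark 1).
* For a fixed non-trivial configuration of centres, an approximate DS of dimension $o(d)$ exists if and only if the relative Fisher information of $\xi$ with respect to the Gaussian law is $o(d)$. The error which is lost otherwise is computed (Theorem 3).

For an arbitrary log-concave noise, without any smoothness, the first statement is proved for $n$ features with $n^5\log^6d=o(d)$.

The closest earlier results describe *typical* projections. They are nearly Gaussian (Sudakov (1978), Diaconis and Freedman (1984)), and for log-concave laws this holds in total variation (Klartag (2007), Eldan and Klartag (2008)). Hall and Li (1993) and Leeb (2013) proved approximate linearity of conditional means given a typical projection; see also Reeves (2017). In discriminant analysis the conditioning subspace is not typical, since it is the best one for the given centres. We are not aware of an earlier result uniform in this subspace. Known concentration bounds do not give it by a union bound, because they involve probabilities $e^{-cd}$, while the $n$-dimensional subspaces have about $nd$ parameters.

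Several ingredients of the proof are borrowed. The information of a marginal is bounded by the divergence of a vector field, as in Artstein *et al.* (2004). The field is a truncation of the Stein kernel of Courtade, Fathi and Pananjady (2019), and it is controlled through second derivatives, as in Chatterjee (2009). Matrix concentration was applied to a related tensor by Eldan (2013). The new step is the pair of dimension-free estimates (10) and (11), which allow all subspaces to be treated at once.

## 2. Approximate discriminant space definition

Let
$$X=M_\nu+\xi,\qquad \mathbf E\xi=0,\qquad \operatorname{cov}(\xi,\xi)=I_d,$$
where $\nu$ is independent of $\xi$ and $\mathbf P\{\nu=i\}=p_i>0$, $i=1,\dots,q$. Thus the Euclidean metric is the within-class Mahalanobis metric. The centres $M_i$ lie in a linear subspace $L$ of dimension $k$. We assume $d\ge3$.

The orthogonal projection onto a subspace $H$ is written $x_H=\Pi_Hx$. Every linear statistic of rank $n$ is equivalent to some $X_H$ with $\dim H=n$. Put
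$$\pi_i^H=\mathbf P\{\nu=i\mid X_H\},\qquad \pi_i=\mathbf P\{\nu=i\mid X\},\qquad R(H)=1-\mathbf E\max_i\pi_i^H .$$
The number $R(H)$ is the least error probability of a classifier based on $X_H$.

DEFINITION 1. The *defect* of $H$ is $\Delta(H)=\mathbf E\sum_i|\pi_i-\pi_i^H|$. A sequence of subspaces is called an *approximate DS* if its defect tends to zero as $d\to\infty$.

The DS has zero defect, and clearly
$$R(H)-R(\mathbf R^d)\le\Delta(H).\tag{1}$$

Let $R_G(s)$ be the Bayes error for the same centres and prior probabilities when the noise is $\mathcal N(0,s^{-1}I_d)$. *Fisher's rule* selects an index maximizing $\log p_i+\langle M_i,X\rangle-|M_i|^2/2$. For Gaussian noise its error is $R_G(1)$.

Let $Z$ be a standard Gaussian vector independent of $\xi$. We write $\mathrm{TV}$ for the total variation distance between the laws of two random vectors, normalized to be at most $1$.

DEFINITION 2. For $k\le n\le d$ put
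$$\tau_n(L)=\sup_{H'}\ \mathrm{TV}\big((\xi_L,\xi_{H'}),\,(Z_L,\xi_{H'})\big),$$
where $H'$ runs over all subspaces orthogonal to $L$ of dimension at most $n-k$.

**Proposition 1.** *For any number of classes, any prior probabilities and any centres in $L$,*
$$R(H)\ge R_G(1)-\tau_n(L)\qquad\text{whenever }\dim H\le n-k,$$
*and the error of Fisher's rule is at most $R_G(1)+\tau_n(L)$.*

*Proof.* Let $H'$ be the orthogonal complement of $L$ in $H+L$. Then $X_H$ is a function of $(X_L,X_{H'})=(M_\nu+\xi_L,\xi_{H'})$. Replacing $\xi_L$ by $Z_L$ changes the joint law of this pair and $\nu$ by at most $\tau_n(L)$. After the replacement the second component is independent of $\nu$ and of the first component. Therefore the Bayes error becomes $R_G(1)$, and Fisher's rule attains it. ∎

The main assumption is the following.

**Condition (A).** The law $\mu$ of $\xi$ has a density $f=e^{-V}$ with $V\in C^\infty(\mathbf R^d)$, and
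$$\|\nabla^2V\|_{\mathrm{op}}\le\beta,\qquad \operatorname{Var}g(\xi)\le\alpha\,\mathbf E|\nabla g(\xi)|^2$$
for all locally Lipschitz $g\in L^2(\mu)$.

For example, (A) holds with constants independent of $d$ if the coordinates are independent standardized logistic variables. If $\lambda I_d\le\nabla^2V\le\beta I_d$ with $\lambda>0$, it holds with $\alpha=1/\lambda$.

## 3. Information in a projection

We begin with some standard facts which hold under (A); see Bakry, Gentil and Ledoux (2014). Functions on $\mathbf R^d$ are regarded as random variables under $\mu$, which has moments of all orders. The symbol $\|\cdot\|$ denotes the $L^2(\mu)$ norm, with the Euclidean norm for vectors and the Hilbert–Schmidt norm for matrices. Let $W$ be the Sobolev space of functions $g$ with $g,\nabla g\in L^2(\mu)$. The space $C_c^\infty$ is dense in $W$.

For a vector field $u$ with Jacobian matrix $Du$ put $\delta u=\langle u,\nabla V\rangle-\operatorname{div}u$. Integration by parts gives
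$$\mathbf E[g\,\delta u]=\mathbf E\langle\nabla g,u\rangle,\tag{2}$$
$$\|\delta u\|^2=\mathbf E\operatorname{tr}\big((Du)^2\big)+\mathbf E\langle\nabla^2V\,u,u\rangle\le\|Du\|^2+\beta\|u\|^2 .\tag{3}$$
By density, these relations hold whenever $g$ and the components of $u$ belong to $W$. Put
$$l_v(x)=\langle v,x\rangle,\qquad s_v=\langle v,\nabla V\rangle=\delta v .$$
Then $\mathbf E[s_vl_w]=\langle v,w\rangle$ and
$$\|s_v\|^2\le\beta|v|^2,\qquad \|s_v-l_v\|^2=\|s_v\|^2-|v|^2 .\tag{4}$$
In particular $\beta\ge1$. Also $\alpha\ge1$, since $\xi$ is standardized.

The operator $\mathcal L=-\delta\nabla$ is essentially self-adjoint on $C_c^\infty$. By the identity in (3), the first derivatives of every function in its domain belong to $W$. The semigroup $Q_t=e^{t\mathcal L}$ satisfies $\|Q_tg\|\le e^{-t/\alpha}\|g\|$ for centred $g$. If $\nabla^2V\ge\lambda I_d$, $\lambda\in\mathbf R$, then $Q_t$ multiplies Lipschitz constants by at most $e^{-\lambda t}$.

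We also need the noncommutative Khintchine inequality (Lust-Piquard (1986), Buchholz (2001)). If $A=\sum_iZ_iA_i$, where the $A_i$ are real matrices of one size and the $Z_i$ are independent standard normal variables, then for every integer $p\ge1$
$$\mathbf E\operatorname{tr}(AA^*)^p\le p^p\max\Big\{\operatorname{tr}\Big(\sum_iA_iA_i^*\Big)^p,\ \operatorname{tr}\Big(\sum_iA_i^*A_i\Big)^p\Big\}.\tag{5}$$
Here the usual constant $(2p-1)!!$ has been bounded by $p^p$.

The Fisher information about $t$ contained in $(\xi+tv)_H$ is $I_H(v)=\|\mathbf E[s_v\mid\xi_H]\|^2$. If $v\in H$ and $|v|=1$, then $\mathbf E[(s_v-l_v)l_v]=0$ gives
$$I_H(v)=1+\|\mathbf E[s_v-l_v\mid\xi_H]\|^2 .$$
Hence the gain of a projection over the Gaussian value $1$ is measured by
$$N_n(v)=\sup_{\dim H\le n}\|\mathbf E[s_v-l_v\mid\xi_H]\| .$$
Indeed, adjoining $v$ to $H$ shows that, for $|v|=1$,
$$\sup_{\dim H\le n-1}I_H(v)\ \le\ 1+N_n(v)^2\ \le\ \sup_{\dim H\le n+1}I_H(v).$$

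**Theorem 1.** *Assume (A). Let $1\le n\le d$ and $\rho=(n/d)\log(ed/n)$, and let $v$ be uniformly distributed on the unit sphere. Then*
$$\mathbf E\,N_n(v)^2\le\varepsilon,$$
*where one can take*

(a) $\varepsilon=81\,\alpha\beta^2\rho^{1/(1+\alpha\beta)}$ *in all cases;*

(b) $\varepsilon=81\,\alpha^3\beta^2\rho\log^2(ed/n)$ *if $V$ is convex;*

(c) $\varepsilon=49\,\beta^2\lambda^{-3}\rho$ *if $\nabla^2V\ge\lambda I_d$ with $\lambda>0$.*

*Proof. Step 1: reduction to a Hessian.* Let $\nabla^2V\ge\lambda I_d$ with $|\lambda|\le\beta$. The value $\lambda=-\beta$ is always admissible. Fix $T\ge0$ and put
$$\phi_v=\int_0^TQ_tl_v\,dt,\qquad \chi_v=-\mathcal L\phi_v=l_v-Q_Tl_v,\qquad \kappa=\max\Big\{1,\int_0^Te^{-\lambda t}dt\Big\}.$$
Both functions are linear in $v$, so $\phi_v=\langle v,\phi\rangle$ and $\chi_v=\langle v,\chi\rangle$ for some vector fields $\phi$ and $\chi$. Write $K=D\phi$. The properties of $Q_t$ give
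$$\|K\|_{\mathrm{op}}\le\kappa,\qquad \|D\chi\|_{\mathrm{op}}\le1+e^{-\lambda T}\le2+\beta\kappa,\qquad \|\chi_v\|\le|v| .\tag{6}$$

Fix a unit vector $v$. Put $\bar v=\mathbf E\nabla\phi_v$ and $u=\nabla\phi_v-\bar v$. By (2), $\langle\bar v,w\rangle=\mathbf E[\chi_vl_w]$ for all $w$. Hence $|\bar v-v|\le\|Q_Tl_v\|\le e^{-T/\alpha}$. Since $\delta u=\chi_v-s_{\bar v}$, we have
$$l_v-s_v=\delta u+Q_Tl_v+s_{\bar v-v}.$$
By (4), the sum of the last two terms has norm at most $2\sqrt\beta\,e^{-T/\alpha}$.

Let $g(x)=g_0(x_H)$ with $g_0\in C_c^\infty(H)$. Then $\nabla g\in H$, and (2) gives $\mathbf E[g\,\delta u]=\mathbf E[g\,\delta(u_H)]$. Therefore $\mathbf E[\delta u\mid\xi_H]=\mathbf E[\delta(u_H)\mid\xi_H]$. The field $u_H$ is centred and has Jacobian matrix $\Pi_H\nabla^2\phi_v$. By (3) and the Poincaré inequality,
$$\|\delta(u_H)\|^2\le(1+\alpha\beta)\,\|\Pi_H\nabla^2\phi_v\|^2 .$$
Consequently,
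$$N_n(v)\le\sqrt{2\alpha\beta}\sup_{\dim H\le n}\|\Pi_H\nabla^2\phi_v\|+2\sqrt\beta\,e^{-T/\alpha}.\tag{7}$$

*Step 2: two estimates for the second derivatives.* Let $g\in C_c^\infty$ and $a\in\mathbf R^d$. Apply the identity $\mathbf E[\partial_aF]=\mathbf E[s_aF]$ to $F=\langle\nabla\phi_i,\nabla g\rangle$. Since $\mathbf E\langle\nabla\phi_i,\nabla\partial_ag\rangle=\mathbf E[\chi_i\,\partial_ag]$, we obtain
$$\mathbf E\langle\nabla\partial_a\phi_i,\nabla g\rangle=\mathbf E\big[s_a\langle\nabla\phi_i,\nabla g\rangle\big]-\mathbf E[\chi_i\,\partial_ag].\tag{8}$$
Now $s_a\nabla g=\nabla(s_ag)-g\,\nabla^2V\,a$. So the first term on the right equals $\mathbf E[\chi_is_ag]-\mathbf E[g\langle\nabla\phi_i,\nabla^2V\,a\rangle]$. Also $\mathbf E[\chi_is_ag]-\mathbf E[\chi_i\partial_ag]=\mathbf E[g\,\partial_a\chi_i]$. This gives a second form of the same identity:
$$\mathbf E\langle\nabla\partial_a\phi_i,\nabla g\rangle=\mathbf E\big[g\,\big(\partial_a\chi_i-\langle\nabla\phi_i,\nabla^2V\,a\rangle\big)\big].\tag{9}$$
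In view of (6), all terms of (8) and (9) are continuous in $g\in W$. Hence both identities hold for all $g\in W$.

Put $\gamma^2=4\beta\kappa^2$. Take $g=\partial_a\phi_i$ in (9) and sum over $i$. By (6),
$$\sum_i\|\nabla^2\phi_i\,a\|^2=\mathbf E\big\langle Ka,\ D\chi\,a-K\nabla^2V\,a\big\rangle\le\kappa(2+2\beta\kappa)|a|^2\le\gamma^2|a|^2 .\tag{10}$$Next let $B$ be a $d\times d$ matrix with rows $a_1,\dots,a_d$, and put $G=\sum_i\partial_{a_i}\phi_i$. Take $a=a_i$ and $g=G$ in (8) and sum over $i$. This gives
$$\|\nabla G\|^2=\mathbf E\big\langle\nabla G,\ K^TB\nabla V-B^T\chi\big\rangle .$$
By (4) applied to the rows of $B$, we have $\|B\nabla V\|^2\le\beta\sum_i|a_i|^2$. By (6) applied to its columns, $\|B^T\chi\|^2\le\sum_i|a_i|^2$. Therefore
$$\Big\|\sum_i\nabla^2\phi_i\,a_i\Big\|^2=\|\nabla G\|^2\le(\kappa\sqrt\beta+1)^2\sum_i|a_i|^2\le\gamma^2\sum_i|a_i|^2 .\tag{11}$$

*Step 3: all subspaces at once.* Define operators $A_i\colon L^2(\mu;\mathbf R^d)\to\mathbf R^d$ by $A_i^*a=\nabla^2\phi_i\,a$. They have finite rank and can be treated as matrices with $d$ rows. Estimates (10) and (11) say, respectively, that
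$$\Big\|\sum_iA_iA_i^*\Big\|_{\mathrm{op}}\le\gamma^2,\qquad \Big\|\sum_iA_i^*A_i\Big\|_{\mathrm{op}}\le\gamma^2 .$$
The two sums have the same trace. It is at most $d\gamma^2$, because the first sum is a $d\times d$ matrix. Hence (5) gives $\mathbf E\operatorname{tr}(AA^*)^p\le p^pd\gamma^{2p}$ for $A=\sum_iZ_iA_i$.

For each value of $Z$ and each $H$ with $\dim H\le n$, Hölder's inequality yields
$$\|\Pi_H\nabla^2\phi_Z\|^2=\operatorname{tr}(\Pi_HAA^*)\le n^{1-1/p}\big(\operatorname{tr}(AA^*)^p\big)^{1/p}.$$
The right side does not depend on $H$, and its mean is at most $np(d/n)^{1/p}\gamma^2$. Choose $p=\lceil\log(ed/n)\rceil$, so that $p\le2\log(ed/n)$ and $(d/n)^{1/p}\le e$. Write $Z=|Z|v$, where the factors are independent and $\mathbf E|Z|^2=d$. We obtain
$$\mathbf E\sup_{\dim H\le n}\|\Pi_H\nabla^2\phi_v\|^2\le2e\gamma^2\rho .$$
Since $4\sqrt e<7$, inequality (7) now gives
$$\big(\mathbf E\,N_n(v)^2\big)^{1/2}\le7\sqrt\alpha\,\beta\kappa\sqrt\rho+2\sqrt\beta\,e^{-T/\alpha}.\tag{12}$$

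*Step 4: choice of $T$.* Note that $\rho\le1$. For (a) take $\lambda=-\beta$ and $T=\alpha\log(1/\rho)/(2+2\alpha\beta)$. Then $\kappa\le e^{\beta T}$ and
$$e^{\beta T}\sqrt\rho=e^{-T/\alpha}=\rho^{1/(2+2\alpha\beta)}.$$
For (b) take $\lambda=0$ and $T=\alpha\log(ed/n)$. Then $\kappa=T$ and $e^{-T/\alpha}\le\sqrt\rho$. For (c) take $\alpha=1/\lambda\ge1$, note that $\kappa\le1/\lambda$, and let $T\to\infty$. In each case (12) gives the stated bound. ∎

REMARK 1. The order in (c) is sharp. Let the coordinates of $\xi$ be independent, with a common non-Gaussian density satisfying the assumptions of (c). Its Fisher information $J$ exceeds $1$. Let $H$ be the coordinate subspace on which $|v_i|$ takes its $n$ largest values. Then
$$\|\mathbf E[s_v-l_v\mid\xi_H]\|^2=(J-1)|v_H|^2 .$$
Take $n$ disjoint blocks of $\lfloor d/n\rfloor$ coordinates and the largest $v_i^2$ in each block. The usual estimate for Gaussian maxima gives $\mathbf E|v_H|^2\ge c\rho$ with an absolute constant $c>0$.

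**Theorem 2.** *Let $L$ be a uniformly distributed subspace of dimension $k$, and let $1\le k\le n\le d$.*

(a) *Under (A), with $\varepsilon$ from Theorem 1,*
$$\mathbf E\,\tau_n(L)\le\tfrac12\sqrt{k\varepsilon},$$
*and for every $t>0$*
$$\mathbf P\Big\{\tau_n(L)>\tfrac12\sqrt k\,(\sqrt\varepsilon+t)\Big\}\le k\exp\Big\{-\frac{(d-2)t^2}{2\beta}\Big\}.$$

(b) *If $\xi$ is any standardized vector with a log-concave density, then*
$$\mathbf E\,\tau_n(L)\le C\,(kn^5/d)^{1/6}\log d,$$
*where $C$ is an absolute constant.*

*Proof.* (a) Let $L$ be spanned by a uniformly random orthonormal system $v_1,\dots,v_k$. Take $H'$ as in Definition 2 and put $H=L\oplus H'$. Since $\nabla f$ is integrable, the density of $\xi_H$ is weakly differentiable. Its logarithmic derivative along $v_j$ is $-\mathbf E[s_{v_j}\mid\xi_H]$. The conditional density of $\xi_L$ given $\xi_{H'}$ has the same logarithmic derivative.

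The Gaussian logarithmic Sobolev inequality bounds the relative entropy $\mathrm{KL}$ with respect to the standard Gaussian law by one half of the relative Fisher information. Applying it conditionally on $\xi_{H'}$ and averaging, we get
$$\mathrm{KL}\big((\xi_L,\xi_{H'})\,\big\|\,(Z_L,\xi_{H'})\big)\le\frac12\sum_{j=1}^k\|\mathbf E[s_{v_j}-l_{v_j}\mid\xi_H]\|^2 .$$
Pinsker's inequality then gives
$$\tau_n(L)\le\frac12\Big(\sum_{j=1}^kN_n(v_j)^2\Big)^{1/2}.$$
Each $v_j$ is uniform on the sphere, so the first assertion follows from Theorem 1.

The function $N_n$ is a seminorm, and $N_n(v)\le\sqrt\beta|v|$ by (4). Hence it is Lipschitz with constant $\sqrt\beta$. By concentration on the sphere, it exceeds its mean by more than $t$ with probability at most $\exp\{-(d-2)t^2/(2\beta)\}$. This proves the second assertion.

(b) We first prove a known smoothing estimate. If $Y$ is a standardized log-concave vector in $\mathbf R^m$ and $Z$ is an independent standard Gaussian vector in $\mathbf R^m$, then
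$$\mathrm{TV}(Y,\,Y+\sigma Z)\le6m\sigma .\tag{13}$$
After adding an arbitrarily small Gaussian noise and standardizing again, we may assume that $Y$ has a density $e^{-h}$, where $h$ is smooth and convex and has bounded Hessian. Integrating the derivative of the density along segments bounds the left side of (13) by $\frac\sigma2\mathbf E|\nabla h(Y)|$.

Integration by parts gives $\mathbf E\langle\nabla h(Y),Y-y\rangle=m$ for every $y$. Taking a minimizer of $h$ as $y$ and using convexity, we get $\mathbf Eh(Y)-\min h\le m$. Let $Y'$ be an independent copy of $Y$ and put $F=\langle\nabla h(Y),Y-Y'\rangle$. Then $\mathbf EF=m$ and
$$F\ge h(Y)-h(Y')\ge\min h-h(Y').$$
Hence $\mathbf E|F|\le3m$. A standardized log-concave density on the line is bounded by $1$ (Lovász and Vempala (2007)), so $\mathbf E[\,|F|\mid Y]\ge|\nabla h(Y)|/4$. Thus $\mathbf E|\nabla h(Y)|\le12m$, and (13) follows.

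Now let $0<\sigma\le1$. Put $\tilde\xi=(\xi+\sigma Z')/\sqrt{1+\sigma^2}$, where $Z'$ is another independent standard Gaussian vector. The vector $\tilde\xi$ is standardized and log-concave, and its potential $\tilde V$ is smooth with $0\le\nabla^2\tilde V\le2\sigma^{-2}I_d$. By Klartag (2023), every standardized log-concave law on $\mathbf R^d$ satisfies the Poincaré inequality with $\alpha\le C\log d$. Let $\tilde\tau_n$ be the quantity of Definition 2 for $\tilde\xi$. Part (a) and Theorem 1(b) give
$$\mathbf E\,\tilde\tau_n(L)\le Cb\sigma^{-2},\qquad b=(kn/d)^{1/2}\log^3d .$$

Apply (13) to $\xi_{L\oplus H'}$ and to $\xi_{H'}$, and note that $\mathrm{TV}(\sqrt{1+\sigma^2}\,Z_L,Z_L)\le k\sigma^2$. The triangle inequality yields
$$\tau_n(L)\le\tilde\tau_n(L)+13n\sigma .$$
If $b\le n$, take $\sigma=(b/n)^{1/3}$. This gives $\mathbf E\tau_n(L)\le Cb^{1/3}n^{2/3}$, which is the required bound. If $b>n$, the bound is trivial. ∎

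REMARK 2. For general log-concave noise the range $n=o(d)$ is not attainable. Let $\xi$ be uniform on $[-\sqrt3,\sqrt3]^d$, and let two centres differ by a uniformly random unit vector $v$. On the first $n$ coordinates the two class densities overlap in mass
$$\prod_{i\le n}\Big(1-\frac{|v_i|}{2\sqrt3}\Big).$$
This tends to zero in probability if $n/\sqrt d\to\infty$. For fixed $k$, the best exponent of $d$ in Theorem 2(b) therefore lies between $1/5$ and $1/2$. It is not determined here.

## 4. Characterization of approximate DS

Fix $q$, the prior probabilities, and points $m_1,\dots,m_q\in\mathbf R^k$ which are not all equal. Let $U$ be a uniformly random $d\times k$ matrix with orthonormal columns, independent of $(\nu,\xi)$. Put $M_i=Um_i$ and $L=U\mathbf R^k$. The quantities $R(H)$ and $\Delta(H)$ are computed for given $U$. The function $R_G$ depends neither on $U$ nor on $d$.

Let $J=d^{-1}\mathbf E|\nabla V(\xi)|^2$ be the Fisher information per coordinate. By (4),
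$$1\le J\le\beta,\qquad J-1=d^{-1}\mathbf E|\nabla V(\xi)-\xi|^2 .\tag{14}$$
Thus $d(J-1)$ is the relative Fisher information of $\xi$ with respect to the standard Gaussian law.

**Theorem 3.** *Let $d\to\infty$ and assume (A) with $\alpha$ and $\beta$ independent of $d$. Let $k\le n=o(d)$. Then, in probability,*
$$\inf_{\dim H\le n}R(H)\to R_G(1),\qquad R(\mathbf R^d)-R_G(J)\to0 .\tag{15}$$
*Moreover, $\inf_{\dim H\le n}\Delta(H)\to0$ in probability if and only if $J\to1$. In that case $\Delta(L)\to0$ in probability, and $\mathrm{KL}(\xi\|Z)=o(d)$.*

REMARK 3. For two equiprobable classes whose centres are at distance $b$, the two errors in (15) are $\Phi(-b/2)$ and $\Phi(-b\sqrt J/2)$, where $\Phi$ is the standard normal distribution function.

*Proof.* The first relation in (15) follows from Proposition 1, because $\mathbf E\tau_{n+k}(L)\to0$ by Theorems 1(a) and 2(a).

The function $R_G$ is continuous. So, in proving the second relation, we may pass to a subsequence with $J\to s\in[1,\beta]$. For $\theta\in\mathbf R^k$ put $w=U\theta$ and
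$$\Lambda_\theta=\log\frac{f(\xi-w)}{f(\xi)},\qquad S=U^T\nabla V(\xi).$$
By Taylor's formula,
$$\Lambda_\theta=\langle\theta,S\rangle-\int_0^1(1-t)\,\langle\nabla^2V(\xi-tw)w,w\rangle\,dt .\tag{16}$$
Hence $|\Lambda_\theta-\langle\theta,S\rangle|\le\beta|\theta|^2/2$. Since $\mathbf E[e^{\Lambda_\theta}\mid U]=1$, it follows that
$$\mathbf E[e^{\langle\theta,S\rangle}\mid U]\le e^{\beta|\theta|^2/2},\qquad \mathbf E[e^{2\Lambda_\theta}\mid U]\le e^{3\beta|\theta|^2}.\tag{17}$$

We show that the integral in (16) is asymptotically constant. We have $\operatorname{tr}\nabla^2V=|\nabla V|^2-\delta(\nabla V)$. By (3) and (A),
$$\|\delta(\nabla V)\|^2\le2\beta^2d,\qquad \operatorname{Var}|\nabla V|^2\le4\alpha\beta^3d .$$
Thus $d^{-1}\operatorname{tr}\nabla^2V$ has mean $J$ and variance $O(1/d)$. For a symmetric matrix $B$ and a uniform unit vector $v$, the variable $\langle Bv,v\rangle$ has mean $d^{-1}\operatorname{tr}B$ and variance at most $2d^{-2}\operatorname{tr}B^2$. Therefore the function
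$$\Psi(x)=\langle\nabla^2V(x)w,w\rangle-J|\theta|^2$$
satisfies $\mathbf E\Psi(\xi)^2=O(1/d)$, the mean being taken over both $U$ and $\xi$. By a change of variables, the Cauchy–Schwarz inequality and (17),
$$\mathbf E|\Psi(\xi-tw)|=\mathbf E\big[|\Psi(\xi)|e^{\Lambda_{-t\theta}}\big]=O(d^{-1/2})$$
uniformly in $t\in[0,1]$. So (16) becomes
$$\Lambda_\theta=\langle\theta,S\rangle-s|\theta|^2/2+r_\theta,\qquad |r_\theta|\le\beta|\theta|^2,\qquad \mathbf E|r_\theta|\to0 .\tag{18}$$

Realize the matrices $U$ on one probability space, and take a countable dense set of vectors $\theta$ containing $m_1,\dots,m_q$. Along a further subsequence, almost surely $\mathbf E[\,|r_\theta|\mid U]\to0$ for all these $\theta$. Fix such a sequence of matrices. From (17), (18) and $\mathbf E[e^{\Lambda_\theta}\mid U]=1$ we get
$$\mathbf E[e^{\langle\theta,S\rangle}\mid U]\to e^{s|\theta|^2/2}.$$
By (17), the conditional laws of $S$ are tight and all their exponentials are uniformly integrable. Hence these laws converge to that of $B_s$, where $B$ now denotes a standard Brownian motion in $\mathbf R^k$. Using (17) and (18) once more, we obtain
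$$1-R(\mathbf R^d)=\mathbf E\big[\max_ip_ie^{\Lambda_{m_i}}\mid U\big]\to\mathbf E\max_ip_ie^{\langle m_i,B_s\rangle-s|m_i|^2/2}=1-R_G(s).\tag{19}$$
Every subsequence has a further subsequence of this kind, so (15) is proved.

The terms under the last maximum in (19) are martingales in $s$. The convex hull of the $m_i$ has at least two extreme points. Conditionally on the past, each of them gives the largest term at any later time with positive probability. Hence the conditional Jensen inequality is strict, and $R_G$ is strictly decreasing. If $J\to s>1$ along a subsequence, then (1) and (15) give
$$\inf_{\dim H\le n}\Delta(H)\ge R_G(1)-R_G(s)-o_{\mathbf P}(1).$$
This proves that the condition $J\to1$ is necessary.

Conversely, let $J\to1$. By (14), $\mathbf E|S-U^T\xi|^2=k(J-1)\to0$. Let $\tilde\pi_i(x)$ be the probabilities proportional to $p_i\exp\{\langle m_i,U^Tx\rangle-|m_i|^2/2\}$. They depend on $x$ only through $x_L$. The posterior probabilities at the point $\xi$ are proportional to $p_ie^{\Lambda_{m_i}}$. So (18) shows that $\pi_i(\xi)-\tilde\pi_i(\xi)\to0$ in probability.

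By (17), the density of the law of $X$ with respect to $\mu$ is bounded in $L^2(\mu)$. Hence $\mathbf E|\pi_i(X)-\tilde\pi_i(X)|\to0$. Since $\pi_i^L$ is the conditional mean of $\pi_i$ given $X_L$ and $U$,
$$\mathbf E\,\Delta(L)\le2\sum_i\mathbf E|\pi_i(X)-\tilde\pi_i(X)|\to0 .$$
Finally, the Gaussian logarithmic Sobolev inequality and (14) give $\mathrm{KL}(\xi\|Z)\le d(J-1)/2$. ∎

REMARK 4. The condition $n=o(d)$ cannot be weakened. Let the coordinates of $\xi$ be independent with a fixed non-Gaussian density satisfying (A), so that $J>1$. Consider two equiprobable classes with centres $0$ and $bv$, and let $n/d\to a\in(0,1)$. Let $H$ be spanned by $v$ and the first $n-1$ coordinate vectors.

The first $n-1$ coordinates and the remaining ones form independent blocks, which asymptotically carry the fractions $a$ and $1-a$ of $|v|^2$. By (18) and the limit law of $S$, the first block is asymptotically a Gaussian shift of size $b\sqrt{aJ}$. By Theorem 2, the single feature of the second block is asymptotically a Gaussian shift of size $b\sqrt{1-a}$. Hence
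$$R(H)\to\Phi\Big(-\frac b2\sqrt{1+a(J-1)}\Big)<\Phi(-b/2).$$
Exceptional orientations must also be excluded. In the same model, a shift along a coordinate axis has an exact one-dimensional DS.

REMARK 5. Some concentration assumption is needed as well. Let $\xi=\eta Z$ be an elliptical vector, where $\eta>0$ is independent of $Z$ and has a fixed non-degenerate law with $\mathbf E\eta^2=1$. Then $|\xi|^2/d$ does not concentrate. Consequently the Poincaré constant is unbounded and $\mathrm{KL}(\xi\|Z)$ is not $o(d)$.

Nevertheless, any sequence $H=L\oplus H'$ with $H'\perp L$ and $\dim H'\to\infty$ is an approximate DS. Indeed, $\mathbf P\{\nu=i\mid X,\eta\}$ is a continuous function of $(U^TX,\eta)$, and $|X_{H'}|^2/\dim H'\to\eta^2$ in probability. So this posterior probability is close in mean to a function of $X_H$, and so are its conditional means $\pi_i$ and $\pi_i^H$. The additional linear features here replace the radial coordinate which Radavičius (2001) adjoins to the DS of an elliptical mixture.

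## Summary

The classes considered are shifts of one standardized noise vector in $\mathbf R^d$, with a fixed, randomly oriented configuration of centres. The noise satisfies a Poincaré inequality and its log-density has bounded Hessian, uniformly in $d$. It is proved that no linear projection of dimension $o(d)$, followed by an arbitrary classifier, asymptotically improves on Fisher's rule. If the centres are not all equal, an approximate discriminant space of dimension $o(d)$ exists exactly when the Fisher information of the noise per coordinate tends to the Gaussian value.
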